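# SHARP ADAPTIVE DENSITY ESTIMATION FOR CONTINUOUS TIME PROCESSES ON A COMPACT RIEMANNIAN MANIFOLD

Claude

*Autonomous unpublished manuscript*

**Résumé.** On estime la densité marginale, bornée et de régularité de Sobolev $s$, d'un processus stationnaire sur une variété compacte de dimension $d$. On suppose un mélange fort polynomial et une borne $L^q$ sur les densités jointes. Si le temps de séjour à distance au plus $r$ du point de départ équivaut à $ar^\kappa$, le risque quadratique intégré minimax est d'ordre $T^{-2s/(2s+d-\kappa)}$. Nous en donnons la constante exacte, atteinte de façon adaptative. Le résultat vaut pour $\kappa<\min(2s,\rho d)$, où $\rho\in[1/2,1)$ mesure la dépendance, lorsque les constantes du modèle sont assez grandes.

**Mots-clés.** *Constante de Pinsker, estimation adaptative, temps de séjour, mélange fort.*

**Abstract.** A stationary process on a compact manifold of dimension $d$ is observed on $[0,T]$. Its marginal density is bounded and has Sobolev smoothness $s$. We assume polynomial strong mixing and an $L^q$ bound on the joint densities outside a set of lags of finite measure. Suppose that, over those lags, the mean time spent within distance $r$ of the starting point behaves like $ar^\kappa$. We show that the minimax mean integrated squared error has order $T^{-2s/(2s+d-\kappa)}$ and compute its exact constant. One explicit estimator attains it without knowing any parameter of the model. The result requires $\kappa<\min(2s,\rho d)$, where $\rho\in[1/2,1)$ is determined by the dependence assumptions. The lower bound also requires the constants defining the model to be large enough.

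**Keywords.** *Pinsker constant, adaptive estimation, sojourn time, strong mixing.*

## 1 Introduction

Kouadio, Monsan and Yao (n.d.) extend the kernel estimator of Pelletier (2005) to a stationary process $(X_t)$ on a compact manifold. For a twice continuously differentiable density, they bound its mean squared error and its mean integrated squared error (MISE) by
$$O\big(h_T^4+1/(Th_T^d)\big). \tag{1}$$
The best bandwidth $h_T$ gives $O(T^{-4/(4+d)})$. This is the rate for independent data, and it takes no account of how the path moves.

In Euclidean space, irregular paths are known to give faster rates. We refer to Castellana and Leadbetter (1986) and Bosq (1998) for the parametric rate, Blanke and Bosq (2000) for intermediate minimax rates, and Blanke (2003) for adaptation to such rates. Diffusions are treated by Amorino and Gloter (2021) and, on manifolds with Wasserstein loss, by Divol et al. (2024).

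Exact minimax constants go back to Pinsker (1980). Efromovich (1985) and Rigollet (2006) attain them adaptively for independent observations. Butucea and Neumann (2005) recover the constants of the independent case for discretely observed diffusions. For $\beta$- or $\tau$-mixing sequences, Lerasle (2011) proves oracle inequalities with leading constant tending to one. Spectral estimators for independent data on manifolds are studied by Hendriks (1990) and, with block shrinkage, by Klopp and Noskov (2026).

We keep the dependence assumptions behind (1) and improve its MISE bound with a single data-driven estimator.

* The estimator satisfies an oracle inequality with leading constant one and remainder $O(T^{-1}\log^3T)$ (Theorem 3.1).
* Let the sojourn function defined below behave like $ar^\kappa$, with $\kappa<\min(2s,\rho d)$. Then the estimator attains the rate $T^{-2s/(2s+d-\kappa)}$ with an explicit constant. No estimator has a smaller constant once the model constants are large enough. This is the main result (Theorem 3.2).
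* With no condition on the sojourn function, it turns $O(T^{-4/(4+d)})$ into $o(T^{-4/(4+d)})$ for each fixed process (Theorem 3.4). Theorem 3.3 gives the corresponding worst case when the exceptional lags form an interval.

To our knowledge, the exact constants for this scale of intermediate rates are new, even without adaptation. Our results concern the integrated risk only. Section 2 gives the framework, Section 3 the statements and Section 4 the proofs.

## 2 General framework

Let $\mathcal M$ be a known smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. We scale the metric so that the volume measure $\mu$ has mass one, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. For real $x>-1$, $x!$ is Euler's Gamma function at $x+1$.

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$, with orthonormal eigenfunctions $\varphi_0=1,\varphi_1,\dots$. The heat semigroup $P_t$ has kernel $p_t(x,y)=\sum_je^{-t\lambda_j}\varphi_j(x)\varphi_j(y)$.

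The process $(X_t,t\in\mathbb R)$ is measurable and strictly stationary, with marginal density $f=1+\sum_{j\ge1}\theta_j\varphi_j$. For an estimator $\tilde f$ built on $(X_t,0\le t\le T)$, we set $MISE(\tilde f)=\mathbb E\|\tilde f-f\|^2$.

### 2.1 The estimator

For large $T$, put $\eta=1/\log T$, $T'=(1-\eta)T/2$, $J_1=[0,T']$ and $J_2=[T-T',T]$. Let $K$ be the least integer with $\lambda_1(1+\eta)^K>T^{2/d}$, so that $K=O(\log^2T)$. For $1\le k\le K$ and $i=1,2$, define
$$B_k=\{j:\lambda_1(1+\eta)^{k-1}\le\lambda_j<\lambda_1(1+\eta)^k\},\qquad Y_{i,k}=\sum_{j\in B_k}\Big(\frac1{T'}\int_{J_i}\varphi_j(X_t)\,dt\Big)\varphi_j .$$
With $Y_k=(Y_{1,k}+Y_{2,k})/2$ and $0/0=0$, the estimator is
$$\hat f_T=1+\sum_{k=1}^K\frac{\langle Y_{1,k},Y_{2,k}\rangle_+}{\|Y_k\|^2}\,Y_k. \tag{2}$$

This is a kernel estimator whose spectral kernel is chosen from the data. It follows the blockwise Stein method of Efromovich (1985) and Rigollet (2006), with the unknown noise level replaced by $\|Y_{1,k}-Y_{2,k}\|^2/4$. Weighting frequency shells by the agreement of two half-samples is also standard in electron microscopy (Rosenthal and Henderson (2003)).

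### Assumptions

Let $\alpha(u)$ be the strong mixing coefficient between $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge u)$. We write **(H)** for the following three conditions together.

**Hf:** $f\le F$, where $F>1$.

**H(D,q):** There are a measurable set $D\subset\mathbb R$ of finite measure $|D|$, a number $q\in(2,\infty]$ and $\delta>0$ such that, for $u\notin D$, the pair $(X_0,X_u)$ has a density $f_u$ with $\|f_u-f\otimes f\|_{L^q(\mathcal M^2)}\le\delta$.

**M(γ,β):** $\alpha(u)\le\gamma u^{-\beta}$ for $u>0$, where $\beta\ge2(q-1)/(q-2)$. For $q=\infty$ this means $\beta\ge2$.

The condition on $\beta$ implies $\beta\ge2$, and it is equivalent to
$$\rho:=(1-1/q)(1-1/\beta)\ge1/2 .$$

The hypotheses of Kouadio, Monsan and Yao imply **(H)**. Indeed, let $\Gamma\subset\mathbb R^2$ be their exceptional set and $l_\Gamma=\limsup T^{-1}|\Gamma\cap[0,T]^2|$. Take $D=\{u:(t,t+u)\in\Gamma\text{ for all }t\}$, so that $|D|\le l_\Gamma$. By stationarity, their bounds apply at every lag outside $D$. Their $L^q$ norm in exponential coordinates controls ours, because $\exp_x$ maps a bounded set onto $\mathcal M$ with bounded Jacobian. Since $\alpha$ is monotone, their mixing bound extends to all lags after enlarging $\gamma$.

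Two further conditions are used only where stated. The second involves the *sojourn function*
$$\psi(r)=\int_D\mathbb P\big(\mathrm{dist}(X_0,X_u)\le r\big)\,du .$$

**HS(s,L):** $\sum_j\lambda_j^s\theta_j^2\le L$, where $s,L>0$.

**Hψ(a,κ,ω):** $|\psi(r)-ar^\kappa|\le\omega(r)r^\kappa$ for $0<r\le1$, where $a>0$, $\kappa\ge0$ and $\omega(r)\to0$ as $r\to0$.

A $C^2$ density satisfies **HS(2,L)** for $L\ge\|\Delta f\|^2$. The case $\kappa=0$ covers paths that stand still between jumps, and then $a=\int_D\mathbb P(X_0=X_u)\,du$. For $d\ge3$ and $D=[-b,b]$, Brownian motion with generator $\Delta$ has $\kappa=2$ and $a=1/(d-2)$, by Lemma 4.3 below.

## 3 Convergence results

### 3.1 Oracle inequality in MISE

For $w\in[0,1]^K$, let $f_w=1+\sum_kw_kY_k$.

**Theorem 3.1.** Under **(H)**, for $T$ large enough,
$$MISE(\hat f_T)\le\mathbb E\min_{w\in[0,1]^K}\|f_w-f\|^2+C\,\frac{\log^3T}{T},$$
where $C$ depends only on $\mathcal M,F,|D|,q,\delta,\gamma,\beta$.

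The minimum is inside the expectation, so the oracle sees both $f$ and the path.

### 3.2 Exact minimax MISE

For $0\le\kappa<d$, put
$$m=d-\kappa,\qquad A=\frac{a\,2^\kappa\,(\kappa/2)!}{(4\pi)^{d/2}\,(m/2)!},$$
$$\mathcal R_T(a,\kappa)=\Big(\frac{L(m+2s)}{m}\Big)^{\frac m{2s+m}}\Big(\frac{As}{(m+s)\,T}\Big)^{\frac{2s}{2s+m}} .$$

**Theorem 3.2.** Let $0\le\kappa<\min(2s,\rho d)$. Let $\mathcal P$ be the class of processes satisfying **(H)**, **HS(s,L)** and **Hψ(a,κ,ω)**, with all parameters fixed.

(i) As $T\to\infty$,
$$\sup_{\mathcal P}MISE(\hat f_T)\le(1+o(1))\,\mathcal R_T(a,\kappa).$$

(ii) Suppose that $D\supset[-b,b]$ for some $b>0$, and that $a<b$ if $\kappa=0$. There are a constant $\gamma_0$ and a function $\omega_0$, with $\omega_0(r)\to0$ as $r\to0$, such that for $\gamma\ge\gamma_0$ and $\omega\ge\omega_0$,
$$\inf_{\tilde f}\sup_{\mathcal P}MISE(\tilde f)\sim\sup_{\mathcal P}MISE(\hat f_T)\sim\mathcal R_T(a,\kappa).$$
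The infimum is over all estimators.

For $s=2$ the rate is $T^{-4/(4+d-\kappa)}$, a polynomial gain over (1) whenever $\kappa>0$. The restriction $\kappa<\rho d$ always allows $\kappa<d/2$. It allows any given $\kappa<d$ if $q$ and $\beta$ are large enough.

The processes used for (ii) need not have continuous paths. We therefore claim no lower bound for subclasses such as diffusions.

### 3.3 Worst case without a sojourn condition

**Theorem 3.3.** Let $D=[-b,b]$, and let $\mathcal P_0$ be the class defined by **(H)** and **HS(s,L)** alone. Then
$$\sup_{\mathcal P_0}MISE(\hat f_T)\le(1+o(1))\,\mathcal R_T(b,0).$$
Conversely, for each $0<a<b$ and all sufficiently large $\gamma$,
$$\inf_{\tilde f}\sup_{\mathcal P_0}MISE(\tilde f)\ge(1-o(1))\,\mathcal R_T(a,0).$$

This case corresponds to $\Gamma=\{(t,t'):|t-t'|\le b\}$, for which $l_\Gamma=2b$. As $\gamma\to\infty$, the minimax constant thus tends to Pinsker's constant for $2T/l_\Gamma$ independent observations.

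### 3.4 Rates of convergence for a fixed process

**Theorem 3.4.** Assume **(H)**, $\sum_j\lambda_j^s\theta_j^2<\infty$ and $\psi(r)=O(r^\kappa)$, where $0\le\kappa\le\rho d$ and $\kappa<2s$. Then
$$MISE(\hat f_T)=o\big(T^{-2s/(2s+d-\kappa)}\big).$$

Since $\psi\le|D|$, the value $\kappa=0$ is always allowed. Every process covered by (1) therefore has $MISE(\hat f_T)=o(T^{-4/(4+d)})$. The small $o$ is not uniform: it is the superefficiency effect described by Brown, Low and Zhao (1997).

## 4 Proofs

### 4.1 Classical tools

*Covariances.* Let $Y,Z$ be bounded variables in a separable Hilbert space, measurable for two $\sigma$-fields with mixing coefficient $\alpha$. Dehling and Philipp (1982) show that, with an absolute constant $C$,
$$|\mathbb E\langle Y,Z\rangle-\langle\mathbb EY,\mathbb EZ\rangle|\le C\alpha\,\|Y\|_\infty\|Z\|_\infty. \tag{3}$$
We combine this with the identity
$$\int_0^\infty\min(x,yu^{-\beta})\,du=\tfrac{\beta}{\beta-1}\,x^{1-1/\beta}y^{1/\beta}. \tag{4}$$

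*Karamata's theorem* (Feller (1971), XIII.5). Let $\nu$ be a measure on $[0,\infty)$, $c>0$ and $r\ge0$. If $\int e^{-x/y}d\nu(x)\sim c\,r!\,y^r$ as $y\to0$, or as $y\to\infty$, then $\nu([0,y])\sim cy^r$ in the same limit.

If the hypothesis is uniform over a family of measures, so is the conclusion. To see this, take any sequence $(\nu_i,y_i)$ and apply the continuity theorem for Laplace transforms to $y_i^{-r}\nu_i(y_i\,\cdot)$.

*Heat kernel.* Put $G_t(r)=(4\pi t)^{-d/2}e^{-r^2/4t}$. The Minakshisundaram–Pleijel expansion (Chavel (1984), Chapter VI) gives, for $0<t\le1$ and $r=\mathrm{dist}(x,y)$,
$$|p_t(x,y)-G_t(r)|\le C\sqrt t\,G_{2t}(r)+C. \tag{5}$$
In particular $p_t\le Ct^{-d/2}$. By Karamata's theorem, uniformly in $x$,
$$\sum_{\lambda_j\le\lambda}\varphi_j(x)^2\sim\mathsf w_d\,\lambda^{d/2},\qquad \mathsf w_d=\frac{(4\pi)^{-d/2}}{(d/2)!}. \tag{6}$$

*The van Trees inequality* (Gill and Levit (1995)). Consider a likelihood that is smooth in $\theta\in\mathbb R^N$, bounded away from zero, and has bounded derivatives. Take a prior density whose square root is Lipschitz and compactly supported. Then the Bayes quadratic risk for $\theta_j$ is at least $1/(\mathcal I_j+\mathcal J_j)$. Here $\mathcal I_j$ is the prior mean of the Fisher information for $\theta_j$, and $\mathcal J_j$ is the Fisher information of the prior in that coordinate.

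### 4.2 Proof of Theorem 3.1

The first lemma is deterministic. It lets us work with second moments only.

**Lemma 4.1.** Let $y_1,y_2,\theta$ be vectors of a Euclidean space. Put $y=(y_1+y_2)/2$, $u_i=y_i/\|y_i\|$ and $\hat w=\langle y_1,y_2\rangle_+/\|y\|^2$. Then
$$\|\hat wy-\theta\|^2\le\min_{0\le w\le1}\|wy-\theta\|^2+\tfrac54z^2,\qquad z=|\langle u_1,y_2-\theta\rangle|+|\langle u_2,y_1-\theta\rangle| .$$

*Proof.* We may assume $y\ne0$. With $c=\langle y_1,y_2\rangle$, we have
$$c-\langle y,\theta\rangle=\tfrac12\langle y_1,y_2-\theta\rangle+\tfrac12\langle y_2,y_1-\theta\rangle,\qquad\|y_1\|^2+\|y_2\|^2=4\|y\|^2-2c .$$
Hence $|c-\langle y,\theta\rangle|\le z\|y\|+z\sqrt{c_-/2}$.

If $c\ge0$, the loss at $\hat w$ exceeds the minimum over all real $w$ by $(c-\langle y,\theta\rangle)^2/\|y\|^2\le z^2$.

If $c<0$, then $\hat w=0$ and $\langle y,\theta\rangle\le z\|y\|+z\sqrt{|c|/2}-|c|\le z\|y\|+z^2/8$. For $w\in[0,1]$ this gives
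$$\|\theta\|^2-\|wy-\theta\|^2\le2wz\|y\|-w^2\|y\|^2+z^2/4\le\tfrac54z^2.\qquad\square$$

**Lemma 4.2.** Under **(H)**, if $\|h\|\le1$ and $\|h\|_\infty\le C\sqrt T$, then
$$\int_{\mathbb R}|\mathrm{Cov}(h(X_0),h(X_u))|\,du\le C'\log T .$$

*Proof.* The lags in $D$ contribute at most $F|D|$.

Split $h$ into the $O(\log T)$ functions $h_k=h1_{E_k}$, where $E_0=\{|h|\le1\}$ and $E_k=\{2^{k-1}<|h|\le2^k\}$ for $k\ge1$. Then $\sum_k4^k\mu(E_k)\le5$. For $u\notin D$, Hölder's inequality and (3) give
$$|\mathrm{Cov}(h_k(X_0),h_l(X_u))|\le C2^{k+l}\min\big\{(\mu(E_k)\mu(E_l))^{1-1/q},\,|u|^{-\beta}\big\}.$$
By (4), these lags contribute at most $C\big(\sum_k2^k\mu(E_k)^\rho\big)^2$. Since $\rho\ge1/2$ and $\mu(E_k)\le1$, the Cauchy–Schwarz inequality bounds this by $C\log T$. $\square$

*Proof of Theorem 3.1.* The blocks are orthogonal, so both the loss and its minimum split over $k$. Apply Lemma 4.1 in block $k$, with $y_i=Y_{i,k}$ and $\theta=\sum_{j\in B_k}\theta_j\varphi_j$.

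Put $N_2=Y_{2,k}-\theta$. By (6), $\|N_2\|^2\le C(1+\eta)^{kd/2}$, and unit vectors of the block have supremum norm at most $C\sqrt T$. By Lemma 4.2, the operator $\mathbb E[N_2\otimes N_2]$ therefore has norm at most $C\log T/T$.

The intervals $J_1$ and $J_2$ are $\eta T$ apart. Apply (3) to $u_1\otimes u_1$ and $N_2\otimes N_2$ with the Hilbert–Schmidt inner product. Since $\mathbb E[u_1\otimes u_1]$ is positive with trace at most one,
$$\mathbb E\langle u_1,N_2\rangle^2\le C\frac{\log T}T+C\alpha(\eta T)(1+\eta)^{kd/2}.$$
The other term of $z$ is bounded in the same way.

Now sum over $k$, using $K=O(\log^2T)$, $\alpha(\eta T)\le\gamma(\eta T)^{-2}$ and $\sum_{k\le K}(1+\eta)^{kd/2}\le CT/\eta$. The total is $O(T^{-1}\log^3T)$. $\square$

### 4.3 From sojourn times to variances

Define
$$\sigma_j^2=\int_{\mathbb R}\mathrm{Cov}(\varphi_j(X_0),\varphi_j(X_u))\,du,\qquad V(\lambda)=\sum_{\lambda_j\le\lambda}\sigma_j^2,\qquad\Theta(t)=\int_D\mathbb E\,p_t(X_0,X_u)\,du .$$
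Each $\sigma_j^2$ is a limit of variances, hence nonnegative.

**Lemma 4.3.** Let $0\le\kappa<d$. The following statements hold uniformly over any family of processes, with $D$ fixed and, in (b) and (c), with fixed constants in **(H)**.

(a) $\psi(r)\sim ar^\kappa$ as $r\to0$ if and only if $\Theta(t)\sim A\,(m/2)!\,t^{-m/2}$ as $t\to0$.

(b) Under **(H)**, if $\kappa<\rho d$, these conditions imply $V(\lambda)\sim A\lambda^{m/2}$ as $\lambda\to\infty$.

(c) Under **(H)**, if $\kappa\le\rho d$ and $\psi(r)=O(r^\kappa)$, then $V(\lambda)=O(\lambda^{m/2})$.

*Proof.* (a) Either condition implies $\psi(r)\le Cr^\kappa$ for all $r>0$. For large $r$, use $\psi\le|D|$. For small $r$ under the second condition, (5) gives $p_t\ge ct^{-d/2}$ at distances at most $\sqrt t$, whence $\psi(\sqrt t)\le Ct^{d/2}\Theta(t)$.

This bound on $\psi$ gives $\int G_{2t}\,d\psi=O(t^{-m/2})$. By (5),
$$\Theta(t)=(4\pi t)^{-d/2}\int e^{-r^2/4t}\,d\psi(r)+o(t^{-m/2}). \tag{7}$$
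If $\psi(r)\sim ar^\kappa$, integration by parts and dominated convergence show that the integral is equivalent to $a(\kappa/2)!\,(4t)^{\kappa/2}$. Karamata's theorem in the variable $r^2$ gives the converse.

(b), (c) By (3) and (6), we may exchange sum and integral to obtain
$$\sum_je^{-t\lambda_j}\sigma_j^2=\int_{\mathbb R}\big(\mathbb E\,p_t(X_0,X_u)-\langle f,P_tf\rangle\big)\,du .$$
The lags in $D$ contribute $\Theta(t)+O(1)$.

For $u\notin D$, we bound the integrand in two ways. Hölder's inequality gives $\delta\|p_t\|_\infty^{1/q}\le Ct^{-d/(2q)}$. Inequality (3), applied to the vectors $(e^{-t\lambda_j/2}\varphi_j)_j$, gives $Ct^{-d/2}|u|^{-\beta}$. By (4),
$$\sum_je^{-t\lambda_j}\sigma_j^2=\Theta(t)+O\big(t^{-(1-\rho)d/2}\big).$$
Karamata's theorem now gives (b). For (c), use (7) and $V(\lambda)\le e\sum_je^{-\lambda_j/\lambda}\sigma_j^2$. $\square$

### 4.4 Proofs of the upper bounds

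Take deterministic block weights in $[0,1]$. Let $\bar w_j$ be the weight of the block containing $j$, and $\bar w_j=0$ outside the blocks. Put $J=J_1\cup J_2$ and
$$C_w(u)=\sum_j\bar w_j^2\,\mathrm{Cov}(\varphi_j(X_0),\varphi_j(X_u)).$$
The integrated variance of $f_w$ is $|J|^{-2}\int|J\cap(J+u)|\,C_w(u)\,du$.

By (3) and (6), $|C_w(u)|\le CT\min(1,u^{-2})$. Also $0\le|J|-|J\cap(J+u)|\le2\min(|u|,T)$. The integrated variance is therefore $|J|^{-1}\sum_j\bar w_j^2\sigma_j^2+O(\log T/T)$.

Now let $w:[0,\infty)\to[0,1]$ be nonincreasing and zero beyond $T^{2/d}$. Give block $k$ the weight $w(\lambda_1(1+\eta)^{k-1})$. Then $w(\lambda_j)\le\bar w_j\le w(\lambda_j/(1+\eta))$ for $j\ge1$, and Theorem 3.1 yields
$$MISE(\hat f_T)\le\sum_{j\ge1}(1-w(\lambda_j))^2\theta_j^2+\frac1{(1-\eta)T}\sum_{j\ge1}w\Big(\frac{\lambda_j}{1+\eta}\Big)^2\sigma_j^2+C\frac{\log^3T}T. \tag{8}$$

*Proof of Theorem 3.2(i).* Use Pinsker's weights $w(\lambda)=(1-(\lambda/\Lambda)^{s/2})_+$, where
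$$\Lambda^{s+m/2}=\frac{LT(m+s)(m+2s)}{Ams}. \tag{9}$$
Since $\kappa<2s$, we have $\Lambda=o(T^{2/d})$, so (8) applies.

The first sum in (8) is at most $L\Lambda^{-s}$. The second equals $\int V((1+\eta)\lambda)\,d(-w^2)(\lambda)$. By Lemma 4.3(b), it is at most
$$(1+o(1))A\Lambda^{m/2}\int_0^1(1-x^s)^2mx^{m-1}dx=(1+o(1))\frac{2s^2A\Lambda^{m/2}}{(m+s)(m+2s)} .$$
The remainder in (8) is negligible because $m>0$. By (9), the total is at most $1+o(1)$ times
$$\frac{A\Lambda^{m/2}}T\,\frac s{m+s}=\mathcal R_T(a,\kappa).\qquad\square \tag{10}$$

*Proof of the upper bound in Theorem 3.3.* The preceding proof used **Hψ** only through the uniform bound $V(\lambda)\le(A+o(1))\lambda^{m/2}$. It suffices to prove this bound with $m=d$ and $A=b_1\mathsf w_d$, for every $b_1>b$. We use the classical sampling argument from Turán's extremal problem for positive definite functions.

A time average over $[0,Nb_1]$ is an average of sample means on grids of step $b_1$. By Jensen's inequality and stationarity, its variance is at most that of one such mean. Letting $N\to\infty$ gives
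$$V(\lambda)\le b_1\sum_{k\in\mathbb Z}\ \sum_{\lambda_j\le\lambda}\mathrm{Cov}(\varphi_j(X_0),\varphi_j(X_{kb_1})).$$
By (6), the term $k=0$ is at most $(\mathsf w_d+o(1))\lambda^{d/2}$.

The function $\sum_{\lambda_j\le\lambda}\varphi_j\otimes\varphi_j$ has $L^2$ norm $O(\lambda^{d/4})$. By **H(D,q)** and (3), each term with $k\ne0$ is thus at most $C\min(\lambda^{d/4},\lambda^{d/2}|k|^{-\beta})$. These bounds sum to $o(\lambda^{d/2})$. $\square$

*Proof of Theorem 3.4.* Fix $\xi>0$ and take $w=1_{[0,\Lambda)}$ in (8), with $\Lambda=\xi T^{2/(2s+m)}$. The first sum is at most $\Lambda^{-s}\sum_{\lambda_j\ge\Lambda}\lambda_j^s\theta_j^2=o(\Lambda^{-s})$. By Lemma 4.3(c), the second term is at most $C\xi^{m/2}T^{-2s/(2s+m)}$. Let $T\to\infty$, then $\xi\to0$. $\square$

### 4.5 Proofs of the lower bounds

It suffices to prove the lower bound in Theorem 3.2(ii). Its case $\kappa=0$ gives the lower bound in Theorem 3.3, because then $\mathcal P\subset\mathcal P_0$.

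We cut time into random intervals. During each one, the path sweeps through a heat kernel around a random centre. Short intervals carry narrow kernels, which produces the sojourn exponent $\kappa$.

**Step 1: durations and widths.** Let $U$ have density $nu^{n-1}$ on $(0,1)$, for a real $n>0$. Put $\ell=b'U$, with $0<b'\le b$. Put $\varepsilon=\varepsilon_0U^{2(n+2)/\kappa}$ if $\kappa>0$, and $\varepsilon=0$ if $\kappa=0$. Define a measure $\nu$ by
$$\int h\,d\nu=\mathbb E[\ell^2h(2\varepsilon)]/\mathbb E\ell .$$

* If $\kappa>0$, then $\nu([0,x])=\nu_0x^{\kappa/2}$ for $x\le2\varepsilon_0$, with $\nu_0=b'\frac{n+1}{n+2}(2\varepsilon_0)^{-\kappa/2}$.
* If $\kappa=0$, then $\nu$ is a point mass at $0$, of size $\nu_0=b'\frac{n+1}{n+2}$.

Choose the parameters so that
$$s>\kappa\,\frac{n+1}{n+2},\qquad\nu_0\,(\kappa/2)!\,\mathsf w_d\,\frac dm=A. \tag{11}$$
For $\kappa>0$, take $n$ small, which is enough since $s>\kappa/2$, and then adjust $\varepsilon_0$. For $\kappa=0$, (11) reduces to $\nu_0=a$, which can be arranged since $a<b$.

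Set $c_j=\int e^{-x\lambda_j}d\nu(x)$. Then $c_j\sim\nu_0(\kappa/2)!\,\lambda_j^{-\kappa/2}$. Integrating (6) gives Weyl's law, and with (11) we obtain
$$\sum_{\lambda_j\le\lambda}c_j\sim A\lambda^{m/2}. \tag{12}$$

**Step 2: the processes.** Let $g$ be a finite linear combination of the $\varphi_j$, $j\ge1$. Suppose that
$$\tau(g):=\sup\ \ell\,\|P_\varepsilon g\|_\infty\le1/2,$$
where the supremum is over the values of $U$ in $(0,1)$.

Take a stationary renewal partition of $\mathbb R$ into intervals $[t_i,t_i+\ell_i)$, with interarrival law that of $\ell$. Each $\ell_i$ determines a width $\varepsilon_i$. Given the partition, draw independently $Z_i$ with density $1+\ell_iP_{\varepsilon_i}g$, and $W_i$ uniform on $[0,1)$.

There is a jointly measurable map $\Phi$ such that $\Phi(\varepsilon,z,\cdot)$ sends Lebesgue measure on $[0,1)$ to $p_\varepsilon(z,\cdot)\mu$ (Kallenberg (2002), Lemma 3.22). We take $\Phi(0,z,\cdot)=z$. On the $i$th interval, set
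$$X_t=\Phi\big(\varepsilon_i,\,Z_i,\,(W_i+(t-t_i)/\ell_i)\bmod1\big).$$
This process is measurable and stationary. We check the assumptions in turn.

*Densities.* Given the partition, $X_t$ has density $1+\ell_iP_{2\varepsilon_i}g$, which lies within $\tau(g)$ of $1$. The interval containing $t$ is length-biased, so
$$f=1+\sum_jc_j\langle g,\varphi_j\rangle\varphi_j. \tag{13}$$
Values on different intervals are conditionally independent. Hence $f\le1+\tau(g)$, and $|f_u-f\otimes f|\le4\tau(g)$ for $|u|>b$. Thus **Hf** and **H(D,q)** hold when $\tau(g)$ is small.

*Mixing.* Let $Q_t$ be the time from $t$ to the next renewal. This is a Markov process. The density of $\ell$ is bounded below on $[b'/4,3b'/4]$, and its convolution square is bounded below on $[b'/2,7b'/4]$. Consider the event that the third renewal after time $0$ falls in $[3b'/2,7b'/4]$. It shows that, whatever $Q_0$, the law of $Q_{2b'}$ dominates a fixed multiple of Lebesgue measure on $(0,b'/4)$. By Doeblin's theorem, $Q_t$ converges exponentially fast in total variation, uniformly in $Q_0$.

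The path after time $u>b'$ involves only intervals starting after $u-b'$. Its conditional law, given all intervals starting up to time $0$ and their marks, is thus obtained from the law of $Q_{u-b'}$ given $Q_0$ through a fixed kernel. Hence $\alpha(u)\le Ce^{-cu}$, with constants independent of $g$. This gives **M(γ,β)** for all $\gamma$ above some $\gamma_0$.

*Sojourn function.* In $\Theta(t)$, the lags $u$ outside the interval containing $0$ contribute at most $4|D|$. That interval lies in $D$. Averaging over $W_i$ and using the semigroup property, its contribution given $(\ell_i,Z_i)$ is
$$\ell_i\iint p_t(x,y)\,p_{\varepsilon_i}(Z_i,x)\,p_{\varepsilon_i}(Z_i,y)\,d\mu(x)\,d\mu(y)=\ell_i\,p_{t+2\varepsilon_i}(Z_i,Z_i),$$
where $p_0(z,\cdot)\mu$ means the point mass at $z$.

By (5), $p_r(z,z)\sim(4\pi r)^{-d/2}$ uniformly in $z$ as $r\to0$. It is also bounded when $r$ stays away from $0$. Therefore, uniformly in $g$,
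$$\Theta(t)\sim\int\frac{d\nu(x)}{(4\pi(t+x))^{d/2}}\sim\frac{\nu_0\,(\kappa/2)!\,(m/2-1)!}{(4\pi)^{d/2}\,(d/2-1)!}\,t^{-m/2}=A\,(m/2)!\,t^{-m/2}.$$
The last two steps use the Beta integral and (11). By Lemma 4.3(a), $\omega_0(r):=\sup_g|r^{-\kappa}\psi(r)-a|$ tends to $0$. So **Hψ(a,κ,ω)** holds for $\omega\ge\omega_0$.

**Step 3: a prior supported in $\mathcal P$.** Fix $\xi\in(0,1)$ and take $\Lambda$ from (9). Put
$$I=\{j:\xi\Lambda\le\lambda_j<\Lambda\},\qquad v_j=(1-\xi)\frac{c_j}T\Big((\Lambda/\lambda_j)^{s/2}-1\Big).$$
For $\zeta\in\mathbb R^I$, let $\theta_j=\sqrt{v_j}\,\zeta_j$ and $g_\zeta=\sum_{j\in I}(\theta_j/c_j)\varphi_j$. By (13), the $\theta_j$ are the coefficients of $f$. Consider the seminorms
$$S(\zeta)=\Big(\sum_{j\in I}\lambda_j^sv_j\zeta_j^2\Big)^{1/2},\qquad\tau(\zeta)=\tau(g_\zeta).$$
We first bound them when $\zeta$ is standard Gaussian.

On $I$ we have $c_j\asymp\Lambda^{-\kappa/2}$ and $v_j\le C\Lambda^{-s-d/2}$. By (12) and (9),
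$$\mathbb ES^2\le(1-\xi+o(1))\frac{A\Lambda^{s+m/2}}T\int_0^1x^s(1-x^s)mx^{m-1}dx=(1-\xi+o(1))L .$$
Since $\max_I\lambda_j^sv_j\to0$, both $\mathrm{Var}(S^2)$ and the Lipschitz constant of $S$ tend to $0$.

Next write $g_\zeta=P_{1/\Lambda}\tilde g$, where $\tilde g=\sum_Ie^{\lambda_j/\Lambda}(\theta_j/c_j)\varphi_j$. By (6), the Gaussian variable $\tilde g(x)$ has variance at most $C\Lambda^{\kappa-s}$. Hölder's inequality gives $\|g_\zeta\|_\infty\le C\Lambda^{d/(2r)}\|\tilde g\|_{L^r}$. Taking $r$ large, we obtain for every $\sigma\in(0,1)$
$$\mathbb E\|g_\zeta\|_\infty\le C_\sigma\Lambda^{(\kappa-s)/2+\sigma}.$$
If $\kappa=0$, this shows that $\mathbb E\tau\to0$. If $\kappa>0$, we distinguish two ranges of $\varepsilon$.

* For $\varepsilon\le\Lambda^{\sigma-1}$, we have $\ell\le C\Lambda^{-(1-\sigma)\kappa/(2n+4)}$ and $\|P_\varepsilon g_\zeta\|_\infty\le\|g_\zeta\|_\infty$.
* For $\varepsilon>\Lambda^{\sigma-1}$, (6) gives $\|P_\varepsilon g_\zeta\|_\infty\le C\Lambda^{d/4}e^{-\xi\Lambda^\sigma}\|g_\zeta\|_\infty$.

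Consequently
$$\mathbb E\tau\le C\Lambda^{(\kappa-s)/2+\sigma-(1-\sigma)\kappa/(2n+4)},$$
which tends to $0$ for small $\sigma$, by (11). Conditioning $\zeta$ on its projection onto a unit vector and applying Jensen's inequality shows that the Lipschitz constant of $\tau$ is at most $\sqrt{\pi/2}\,\mathbb E\tau$.

It follows that the compact set
$$\mathcal G=\big\{|\zeta|^2\le2|I|,\ \ S^2\le(1-\xi/2)L,\ \ \tau\le(\mathbb E\tau)^{1/2}\big\}$$
has Gaussian probability tending to one. For large $T$, on its Euclidean $1$-neighbourhood we have $S^2\le L$ and $\tau\le\tau_T$, where $\tau_T\to0$. By Step 2, all the corresponding processes belong to $\mathcal P$.

Let $\mathcal N$ be the standard Gaussian density and $\chi(\zeta)=(1-\mathrm{dist}(\zeta,\mathcal G))_+$. Take the prior with density proportional to $\chi^2\mathcal N$. We have $|\partial_j\chi|\le1_{\mathcal G^c}$ almost everywhere. The Fisher information of the prior in $\zeta_j$ is thus
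$$\frac{\int(2\partial_j\chi-\zeta_j\chi)^2\mathcal N}{\int\chi^2\mathcal N}\le\frac{\big(1+2\,\mathbb P(\mathcal G^c)^{1/2}\big)^2}{\mathbb P(\mathcal G)}=1+o(1).$$
In the coordinate $\theta_j$, this reads $\mathcal J_j\le(1+o(1))/v_j$, uniformly in $j\in I$.

**Step 4: the Bayes risk.** Reveal the partition, whose law does not depend on $\theta$, and all pairs $(Z_i,W_i)$ for intervals meeting $[0,T]$. These data determine the observed path, so revealing them cannot increase the Bayes risk.

Given the partition, the likelihood is the finite product $\prod_i(1+\ell_iP_{\varepsilon_i}g_\zeta(Z_i))$. Its Fisher information for $\theta_j$ is at most
$$(1-\tau_T)^{-1}c_j^{-2}\sum_i\ell_i^2e^{-2\varepsilon_i\lambda_j}.$$
The intervals in this sum start in $[-b,T]$, and renewals have intensity $1/\mathbb E\ell$. By Campbell's formula, the sum has expectation at most $(T+b)c_j$.

Apply the van Trees inequality given the partition, and then Jensen's inequality. For any estimator $\tilde f$ and uniformly in $j\in I$, the Bayes risk of $\langle\tilde f,\varphi_j\rangle$ is at least
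$$\frac{1-o(1)}{T/c_j+1/v_j}\ge(1-\xi-o(1))\,\frac{c_j}T\Big(1-(\lambda_j/\Lambda)^{s/2}\Big).$$
Sum over $I$, using Bessel's inequality and (12):
$$\inf_{\tilde f}\sup_{\mathcal P}MISE(\tilde f)\ge(1-\xi-o(1))\frac{A\Lambda^{m/2}}T\int_{\sqrt\xi}^1(1-x^s)mx^{m-1}dx .$$
Neither $\gamma_0$ nor $\omega_0$ depends on $\xi$, and the integral tends to $s/(m+s)$ as $\xi\to0$. By (10), the minimax risk is at least $(1-o(1))\mathcal R_T(a,\kappa)$. $\square$

## References

Amorino, C. and Gloter, A. (2021), Minimax rate of estimation for invariant densities associated to continuous stochastic differential equations over anisotropic Hölder classes, arXiv:2110.02774.

Blanke, D. (2003), Estimation adaptative de la densité avec données échantillonnées, *Comptes Rendus Mathématique*, 337:675–678.

Blanke, D. and Bosq, D. (2000), A family of minimax rates for density estimators in continuous time, *Stochastic Analysis and Applications*, 18:871–900.

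Bosq, D. (1998), *Nonparametric Statistics for Stochastic Processes*, second edition, Springer.

Brown, L. D., Low, M. G. and Zhao, L. H. (1997), Superefficiency in nonparametric function estimation, *The Annals of Statistics*, 25:2607–2625.

Butucea, C. and Neumann, M. H. (2005), Exact asymptotics for estimating the marginal density of discretely observed diffusion processes, *Bernoulli*, 11:411–444.

Castellana, J. V. and Leadbetter, M. R. (1986), On smoothed probability density estimation for stationary processes, *Stochastic Processes and their Applications*, 21:179–193.

Chavel, I. (1984), *Eigenvalues in Riemannian Geometry*, Academic Press.

Dehling, H. and Philipp, W. (1982), Almost sure invariance principles for weakly dependent vector-valued random variables, *The Annals of Probability*, 10:689–701.

Divol, V., Guérin, H., Nguyen, D.-T. and Tran, V. C. (2024), Measure estimation on a manifold explored by a diffusion process, arXiv:2410.11777.

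Efromovich, S. (1985), Nonparametric estimation of a density of unknown smoothness, *Theory of Probability and its Applications*, 30:557–568.

Feller, W. (1971), *An Introduction to Probability Theory and its Applications*, Volume II, second edition, Wiley.

Gill, R. D. and Levit, B. Y. (1995), Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, 1:59–79.

Hendriks, H. (1990), Nonparametric estimation of a probability density on a Riemannian manifold using Fourier expansions, *The Annals of Statistics*, 18:832–849.

Kallenberg, O. (2002), *Foundations of Modern Probability*, second edition, Springer.

Klopp, O. and Noskov, F. (2026), Density estimation on compact manifolds under intrinsic spectral block variation, arXiv:2608.12637.

Kouadio, D. G.-A., Monsan, V. and Yao, A.-F. (n.d.), Kernel density estimation for continuous time processes on Riemannian manifold, conference communication.

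Lerasle, M. (2011), Optimal model selection for density estimation of stationary data under various mixing conditions, *The Annals of Statistics*, 39:1852–1877.

Pelletier, B. (2005), Kernel density estimation on Riemannian manifolds, *Statistics & Probability Letters*, 73:297–304.

Pinsker, M. S. (1980), Optimal filtering of square-integrable signals in Gaussian noise, *Problems of Information Transmission*, 16:120–133.

Rigollet, P. (2006), Adaptive density estimation using the blockwise Stein method, *Bernoulli*, 12:351–370.

Rosenthal, P. B. and Henderson, R. (2003), Optimal determination of particle orientation, absolute hand, and contrast loss in single-particle electron cryomicroscopy, *Journal of Molecular Biology*, 333:721–745.
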